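# Gradient Descent for Diagonal Recurrent Neural Networks Needs Width Quadratic in the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the width required by projected gradient descent grows with memory, for diagonal tanh recurrent networks in the kernel regime of Cayci and Eryilmaz. Let the recurrent weights be held at $\pm\alpha$ with $\alpha\le1$, and let $\mu=\sum_{k<T}\alpha^k$ for sequences of length $T$. To reach risk $\epsilon$ in input dimension $d$, their bound requires at least order $d^2\mu^8/\epsilon^2$ neurons. We show that $O(\mu^2/\epsilon)$ suffice. Our main result is that the exponent 2 cannot be lowered. We construct a realizable training set on which projected gradient descent with small steps retains 99% of a constant initial risk forever, at every width between a constant and a constant multiple of $\mu^2$. The obstruction is algorithmic: networks of width independent of $\mu$ fit the same data, and truncated backpropagation finds them.

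## 1. Introduction

Recurrent neural networks (RNNs) become harder to train as their memory grows. Cayci and Eryilmaz [3] quantified this for networks with a diagonal hidden-to-hidden matrix. They proved that projected gradient descent converges at a width that is logarithmic in the sample size and polynomial in a memory parameter. For tanh, that parameter is exponential in $T$ once the recurrent gain $\alpha$ exceeds the cutoff 1. Up to the cutoff, their bound is a high power of the memory length $\mu\asymp\min\{T,1/(1-\alpha)\}$.

We study the range $\alpha\le1$, where the recurrence never expands distances, and address three questions.

- What is the correct power of $\mu$?
- Must the width grow with $\mu$ at all?
- If so, are the neurons needed to represent the data, or only to keep gradient descent from stalling?

**Kernel-regime analysis.** Wide networks stay close to their linearization during training [4, 7]. Allen-Zhu, Li and Song [1] obtained polynomial width bounds for dense RNNs in this way. The analysis of [3] follows Ji and Telgarsky [8] in tracking the distance to a reference parameter. It was recently adapted to Transformers, where the bound does not depend on $T$ [2]. Our upper bound uses the same potential function, together with the standard self-bounding property of smooth losses [14]. Its new ingredient is an estimate of the curvature of a randomly initialized neuron.

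**Memory in recurrent networks.** The curse-of-memory results [9, 13, 15] concern the approximation of targets with slowly decaying memory, and [9] also analyzes slow training of linear RNNs. Zucchet and Orvieto [17] show that parameter sensitivity grows with memory even in stable networks. Seleznova [12] studies finite-width effects in long linear recurrences at initialization.

Closest to our lower bound, Horn, De Jesús and Hagan [6] traced spurious valleys in RNN error surfaces to the input sequences. Metz et al. [11] observed that truncated gradients can succeed where exact ones fail. We are not aware of an earlier width lower bound in terms of memory for training nonlinear RNNs on data that they can already fit. Our construction uses two known features of a marginally stable unit: power-law forgetting [10] and a cube-root response to weak forcing (see, e.g., [5]).

### 1.1. Our Contributions

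- **A lower bound.** Projected gradient descent with small steps needs $\Omega(\mu^2)$ neurons, already for $d=2$ and at most $\mu$ samples (Theorem 5.1).
- **An upper bound with the same exponent.** Width $O(\mu^2/\epsilon)$ and $O(\mu/\epsilon)$ iterations suffice, with no dependence on the dimension or the sample size (Theorem 4.1).
- **A provable benefit of truncation.** On the hard training set, truncated backpropagation succeeds at width $O(\epsilon^{-3})$, however large $\mu$ is (Theorem 5.5).

### 1.2. Notation

Norms are Euclidean or operator norms. A *block* is a set of consecutive times, and cube roots are real. The constant $C$ may change from line to line. Unless stated otherwise, it is absolute in Sections 3, 5.1 and the appendix, depends on the projection radius $\rho$ in Section 4, and depends on $\rho$ and the failure probability $\delta$ in the rest of Section 5.

## 2. Learning with Diagonal Recurrent Networks

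### 2.1. Networks, Targets and Risk

An input is a sequence $\mathbf X=(X_1,\dots,X_T)$ in the unit ball of $\mathbb R^d$. A neuron and a network of even width $m$ are given by $h_0=0$ and
$$
h_t(\mathbf X;w,u)=\tanh(wh_{t-1}+u^\top X_t),\qquad F_t(\mathbf X;\Phi)=\frac1{\sqrt m}\sum_{i=1}^mc_ih_t(\mathbf X;W_{ii},U_i).
$$
We use the symmetric initialization of [3]. For $i\le m/2$, draw independently $W_{ii}\sim\mathrm{Unif}\{\pm\alpha\}$, $U_i(0)\sim\mathcal N(0,I_d)$ and $c_i(0)\sim\mathrm{Unif}\{\pm1\}$. Neuron $i+m/2$ copies neuron $i$ with the opposite sign of $c_i(0)$, so the initial output is zero. Throughout,
$$
0<\alpha\le1,\qquad \mu_t=\sum_{k=0}^{t-1}\alpha^k,\qquad \mu=\mu_T\le T.
$$

The targets of [3] are $\mathbb E[v_w(w)\partial_wh_t+v_u(u)^\top\partial_uh_t+v_c(c)h_t]$, where $v_w,v_u,v_c$ are bounded transportation mappings and $(w,u,c)$ has the initial law. For tanh, both $h_t$ and $\partial_wh_t$ are odd in $u$, so only the middle term survives. After normalization, the targets are
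$$
F_t^\star(\mathbf X)=\mathbb E\big[v(u)^\top\partial_uh_t(\mathbf X;w,u)\big],\qquad \sup_u\|v(u)\|\le1. \tag{2.1}
$$
Given training inputs $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$, put
$$
\langle F,G\rangle_{\mathcal S}=\frac1{nT}\sum_{j,t}F_t(\mathbf X^{(j)})G_t(\mathbf X^{(j)}),\qquad \mathcal R(\Phi)=\|F(\cdot;\Phi)-F^\star\|_{\mathcal S}^2.
$$
This is the empirical risk of [3] divided by $T$.

### 2.2. Projected Gradient Descent

Fix $\rho_u\ge1$ and $\rho_c\ge0$, and write $\rho=\max\{\rho_u,\rho_c\}$ and $r=\rho/\sqrt m$. Let $\Omega$ be the set of $\Phi=(U_i,c_i)_{i\le m}$ such that $\|U_i-U_i(0)\|\le\rho_u/\sqrt m$ and $|c_i-c_i(0)|\le\rho_c/\sqrt m$ for all $i$. The algorithm is
$$
\Phi(s+1)=\pi_\Omega\big(\Phi(s)-\eta\,\partial_\Phi\mathcal R(\Phi(s))\big). \tag{2.2}
$$

This is the algorithm of [3] with recurrent radius $\rho_w=0$, which their theorem permits for every target (2.1). For any fixed $\rho_w>0$, the condition $\alpha+\rho_w/\sqrt m\le1$ that keeps the weights within the cutoff already forces $m\ge\rho_w^2\mu^2$. Thus $\rho_w=0$ is the case in which a smaller width could be hoped for.

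For $\eta=\tau^{-1/2}$, the bound in [3, Section 4.2] has the form $\min_{s<\tau}\mathcal R(\Phi(s))\le A/\sqrt\tau+B/\sqrt m$, with $A\ge\mu^4$ and $B\gtrsim d\mu^4$.

### 2.3. Main Results: An Overview

**Theorem (Theorems 4.1 and 5.1, informal).** *Fix a sufficiently small $\epsilon>0$. The width beyond which (2.2) with small steps reaches risk $\epsilon$ on every training set labeled by (2.1) is $\Theta(\mu^2)$. At the cutoff $\alpha=1$, it is $\Theta(T^2)$.*

**Remark (Scope).** The lower bound covers all $\eta\le\mu^{-3}$. This includes every step size for which the bound of [3] is below 1. The two theorems match in $\mu$ at fixed accuracy. We do not claim an optimal dependence on $\epsilon$, and the constants in the lower bound are far from practical.

## 3. Average Smoothness of the Hidden State

Replacing $X_q$ by $(-1)^qX_q$ and $h_q$ by $(-1)^qh_q$ changes the sign of $w$. We may therefore take $w=\alpha$ in this section. Define
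$$
z_q=\alpha h_{q-1}+u^\top X_q,\qquad E_{q,t}=\prod_{p=q+1}^t\alpha(1-h_p^2),\qquad D_{q,t}=(1-h_q^2)E_{q,t}.
$$
Then $0\le E_{q-1,t}\le D_{q,t}\le E_{q,t}$, and the chain rule gives
$$
\partial_uh_t=\sum_{q\le t}D_{q,t}X_q,\qquad \partial_u^2h_t=-2\sum_{q\le t}D_{q,t}h_q\,(\partial_uz_q)(\partial_uz_q)^\top. \tag{3.1}
$$
Since $D_{q,t}$ is nondecreasing in $q$, summation by parts shows that for any vectors $V_q$,
$$
\Big\|\sum_{q=p}^{p'}D_{q,t}V_q\Big\|\le E_{p',t}\max_{p\le q\le p'}\|V_q+\dots+V_{p'}\|. \tag{3.2}
$$
We also have $D_{q,t}h_q^2\le E_{q,t}-E_{q-1,t}$ and $\sum_{q\le p}D_{q,t}\le\mu E_{p,t}$. By Cauchy–Schwarz,
$$
\sum_{q\le p}D_{q,t}|h_q|\le\sqrt\mu\,E_{p,t}. \tag{3.3}
$$
As $\|\partial_uz_q\|\le\mu$, we obtain the worst-case bounds
$$
\|\partial_uh_t\|\le\mu,\qquad \|\partial_u^2h_t\|\le2\mu^{5/2}. \tag{3.4}
$$

These bounds are approached only on thin sets of weights. Call a block $B$ *quiet at $u$* if $\prod_{q\in B}\alpha(1-h_q(u)^2)\ge1/2$, and let $S_B=\sum_{q\in B}X_q$.

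**Lemma 3.1.** *Suppose that $B$ is quiet at two distinct points $u,u'$. Let $e=(u-u')/\|u-u'\|$ and $K=|e^\top S_B|$. If $K\ge4$, then $\|u-u'\|\le2^8K^{-3/2}$.*

*Proof.* Let $p$ be the first time in $B$, and let $y_q=(h_q(u)-h_q(u'))/\|u-u'\|$. By the mean value theorem,
$$
y_q=b_q(\alpha y_{q-1}+e^\top X_q),\qquad (1-h_q(u)^2)(1-h_q(u')^2)\le b_q\le1.
$$
Hence $\lambda_q=\prod_{l=p}^q(\alpha b_l)^{-1}$ is nondecreasing on $B$ and lies in $[1,4]$. For $q>p$ in $B$, the sequence $Y_q=\lambda_qy_q$ satisfies
$$
Y_q-Y_{q-1}=(\lambda_{q-1}/\alpha)\,e^\top X_q,\qquad 1\le\lambda_{q-1}/\alpha\le4.
$$
Solving for $e^\top X_q$ and summing by parts gives $K-1\le2\max_B|Y_q|$. Thus $\max_B|Y_q|\ge3K/8$.

The increments of $Y$ are at most 4 and $|B|\ge K$. So at least $K/16$ times in $B$ have $|Y_q|\ge K/8$, and $\sum_By_q^2\ge2^{-14}K^3$. On the other hand, quietness gives $\sum_Bh_q^2\le\log2$ at both points, so $\|u-u'\|^2\sum_By_q^2\le4$. ∎

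**Proposition 3.2.** *Fix any $\mathbf X$, $t\le T$ and $r>0$. Let $G(u)$ be the maximum of $\|\partial_uh_t\|$ over the closed ball of radius $r$ about $u$. Let $O(u)$ be the diameter of the image of that ball under $\partial_uh_t$. For $u\sim\mathcal N(0,I_d)$,*
$$
\mathbb E\,G^2\le C(\sqrt\mu+r\mu^2),\qquad \mathbb E\,O\le Cr\mu.
$$

*Proof.* **One block.** Let $\|S_B\|\ge12$, and let $\mathcal Q_B$ be the set of points within distance $r$ of a point at which $B$ is quiet. Take $u,u'\in\mathcal Q_B$ on a line parallel to $S_B$, at distance $\Delta>4r$. The two nearby quiet points differ by a vector of length at most $3\Delta/2$, whose component along $S_B$ has length at least $\Delta/2$. Lemma 3.1 applies with $K\ge\|S_B\|/3$ and gives $\Delta\le C\|S_B\|^{-3/2}$. Conditioning on the component of $u$ orthogonal to $S_B$, we get
$$
\mathbb P(\mathcal Q_B)\le C\big(r+\|S_B\|^{-3/2}\big). \tag{3.5}
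$$

**A partition of time.** Let $K_b=12(5/4)^{b-1}$. Going backward from $t$, partition $\{1,\dots,t\}$ into blocks $B_1,B_2,\dots$, where $B_b$ is the shortest next block with $\|S_{B_b}\|\ge K_b$. If no such block exists, the remaining times form a final, incomplete block. Every sub-block of $B_b$ has an input sum of norm at most $4K_b$.

Let $b^*$ be the largest index of a complete block with $u\in\mathcal Q_{B_b}$, or 1 if there is none, and put $\ell=K_{b^*}$. A quiet block has $\alpha^{|B|}\ge1/2$, hence $|B|\le2\mu$. Together with (3.5), this gives
$$
\ell\le12\mu,\qquad \mathbb P(\ell=K_b)\le C(r+K_b^{-3/2}).
$$

**Derivatives.** Consider any point in the ball about $u$. Let $q\in B_b$, and let $p$ be the last time of $B_{b'}$ for some $b'>b$. Complete blocks with index above $b^*$ are not quiet, so
$$
E_{p,q}\le2^{-(b'-1-\max\{b,b^*\})_+}.
$$
Applying (3.2) block by block yields $\|\partial_uh_q\|+\|\partial_uz_q\|\le CK_{\max\{b,b^*\}}$. In particular, $G\le C\ell$.

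For the Hessian, apply (3.3) once to $B_1\cup\dots\cup B_{b^*}$ and once to each remaining block. Since $(5/4)^2<2$,
$$
\|\partial_u^2h_t\|\le C\sqrt\mu\Big(\ell^2+\sum_{b>b^*}2^{b^*-b}K_b^2\Big)\le C\sqrt\mu\,\ell^2.
$$
Thus $O\le C\min\{\ell,r\sqrt\mu\,\ell^2\}$. Summing over the $b$ with $K_b\le12\mu$,
$$
\mathbb E\,G^2\le C\sum_b\big(rK_b^2+K_b^{1/2}\big),\qquad \mathbb E\,O\le C\sum_b\big(rK_b+r\sqrt\mu\,K_b^{1/2}\big).
$$
These geometric sums give the claim. ∎

## 4. Convergence at Quadratic Width

**Theorem 4.1.** *Fix any training set labeled by (2.1) and any $\delta\in(0,1)$. Put $\Lambda=\sqrt\mu+\mu^2\sqrt{\log(2/\delta)/m}$. With probability at least $1-\delta$, for all $0<\eta\le1/(C\Lambda)$ and $\tau\ge1$, the iterates (2.2) satisfy*
$$
\frac1\tau\sum_{s<\tau}\mathcal R(\Phi(s))\le\frac1{\eta\tau}+\frac{C\mu^2\log(2/\delta)}m.
$$

In particular, for $\epsilon\le1$, width $O(\mu^2\log(2/\delta)/\epsilon)$ and $O(\mu/\epsilon)$ iterations give risk $\epsilon$.

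We first prove a drift bound that also allows inexact gradients. Suppress the sample and the time, and write $H_i(u)=h_t(\mathbf X;W_{ii},u)$. Let $\psi_i(u)$ be any substitute for $\partial_uH_i(u)$. For $\Phi'=(U_i',c_i')_{i\le m}$, define
$$
\mathcal A_\Phi\Phi'=\frac1{\sqrt m}\sum_i\big(c_i\psi_i(U_i)^\top U_i'+H_i(U_i)c_i'\big).
$$
Taking adjoints with respect to $\langle\cdot,\cdot\rangle_{\mathcal S}$, consider the update
$$
\Phi\mapsto\Phi^+=\pi_\Omega\big(\Phi-2\eta\mathcal A_\Phi^*(F-F^\star)\big). \tag{4.1}
$$
For $\psi_i=\partial_uH_i$, this is (2.2). As in [3], the reference point $\bar\Phi\in\Omega$ has $\bar c_i=c_i(0)$ and $\bar U_i=U_i(0)+c_i(0)v(U_i(0))/\sqrt m$. The error of neuron $i$ is
$$
\begin{aligned}
e_i={}&c_i(0)\big[H_i(U_i)-H_i(U_i(0))-\psi_i(U_i(0))^\top(U_i-U_i(0))\big]\\
&+\big[c_i\psi_i(U_i)-c_i(0)\psi_i(U_i(0))\big]^\top(\bar U_i-U_i).
\end{aligned}
$$

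**Lemma 4.2.** *Suppose that $4\eta\|\mathcal A_\Phi\|^2\le1$ and $|e_i|\le rZ_i$ for all $\Phi\in\Omega$, where $Z_i$ may depend on the sample and the time but not on $\Phi$. Put*
$$
\Xi=\Big\|\frac1m\sum_iv(U_i(0))^\top\psi_i(U_i(0))-F^\star\Big\|_{\mathcal S}+\rho\Big\|\frac1m\sum_iZ_i\Big\|_{\mathcal S}.
$$
*Then the iterates (4.1) satisfy $\frac1\tau\sum_{s<\tau}\mathcal R(\Phi(s))\le\frac1{\eta\tau}+2\Xi^2$.*

*Proof.* Since the initial output vanishes,
$$
F+\mathcal A_\Phi(\bar\Phi-\Phi)=\frac1m\sum_iv(U_i(0))^\top\psi_i(U_i(0))+\frac1{\sqrt m}\sum_ie_i.
$$
The right side is within distance $\Xi$ of $F^\star$. Projection is nonexpansive, so
$$
\|\Phi^+-\bar\Phi\|^2-\|\Phi-\bar\Phi\|^2\le-4\eta\mathcal R+4\eta\Xi\sqrt{\mathcal R}+4\eta^2\|\mathcal A_\Phi\|^2\mathcal R\le-\eta\mathcal R+2\eta\Xi^2.
$$
Sum over the iterations and use $\|\Phi(0)-\bar\Phi\|\le1$. ∎

*Proof of Theorem 4.1.* Take $\psi_i=\partial_uH_i$, and let $G_i,O_i$ be the quantities of Proposition 3.2 for neuron $i$ at $U_i(0)$. We may take $Z_i=3O_i+2rG_i$. Then $Z_i\le C\mu$ and $\mathbb EZ_i\le C\mu/\sqrt m$.

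Both averages in $\Xi$ are averages of $m/2$ independent terms bounded by $C\mu$, and the first has mean $F^\star$. Hence $\mathbb E\Xi\le C\mu/\sqrt m$. Resampling one pair of neurons changes $\Xi$ by at most $C\mu/m$. McDiarmid's inequality gives $\Xi\le C\mu\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta/2$.

Throughout $\Omega$,
$$
\|\mathcal A_\Phi\|^2\le1+\frac Cm\sum_i\frac1{nT}\sum_{j,t}G_i^2.
$$
Since $G_i^2\le\mu^2$, Proposition 3.2 and Hoeffding's inequality bound this by $C\Lambda$ with probability at least $1-\delta/2$. Lemma 4.2 completes the proof. ∎

## 5. Failure of Gradient Descent below Quadratic Width

**Theorem 5.1.** *For every $\rho\ge1$ and $\delta\in(0,1)$, there are positive constants $\epsilon_0,\kappa,m_0,\mu_\star$ with the following property. Whenever $\alpha\le1$ and $T$ satisfy $\mu\ge\mu_\star$, there is a training set labeled by (2.1), with $d=2$ and $n\le\mu$, such that for every even width*
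$$
m_0\le m\le\kappa\mu^2,
$$
*with probability at least $1-\delta$, the iterates (2.2) satisfy*
$$
\mathcal R(\Phi(s))\ge0.99\,\mathcal R(\Phi(0))\ge\epsilon_0\qquad\text{for all }s\ge0\text{ and all }0<\eta\le\mu^{-3}.
$$

**Remark (The mechanism).** Each training sequence will point along one direction $x\in\mathbb R^2$. A neuron with $w=\alpha$ has slope of order $\mu$ on the line $u^\top x=0$. There, this one sample outweighs all the others, so the line can be crossed in only one direction.

We interleave three kinds of sequences so that lines of both orientations occur at angular spacing $O(1/\mu)$. They confine such a neuron to a thin wedge, whereas the reference point $\bar\Phi$ rotates it by an angle of order $1/\sqrt m$. The main work is to show that the parameters that remain free never change the residuals enough to open a wedge.

### 5.1. The Training Set

For $M\in\{2,3,9\}$ and even $P$, the *pattern* $(M,P)$ is the periodic sequence $\xi_1,\xi_2,\dots$ that repeats $P$ copies of $1$ followed by $MP$ copies of $-1/8$. Its mean $\bar\xi$ is $1/4$, $5/32$ or $-1/80$, respectively.

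Let $g_t^\pm(y)$ be the state of a scalar neuron with inputs $\xi$, input weight $y$ and recurrent weight $\pm\alpha$. It is odd in $y$. The next two lemmas are proved in Appendix A.

**Lemma 5.2.** *Let $y\ne0$, $\hat y=\min\{|y|,1\}$, $l\in\{0,1,2\}$ and $0\le K\le t$. Uniformly over patterns:*

*(a) For $w=\alpha$, $\ |\partial_y^lg_t^+(y)|\le C|y|^{1/3-l}$ and $E_{t-K,t}\le2\exp(-K\hat y^{2/3}/C)$.*

*(b) For $w=-\alpha$, $\ |\partial_y^lg_t^-(y)|\le C|y|^{1-l}$ and $E_{t-K,t}\le2\exp(-K\hat y^2/C)$.*

For odd integers $N,J$, set $k_1=J^3$ and $k_2=(NJ)^3$. Let $\xi^1,\xi^2,\xi^3$ be the patterns
$$
(2,\,2NJ^2),\qquad(9,\,2NJ^2),\qquad(3,\,2N^3J^2).
$$
Put $x(\theta)=(\cos\theta,\sin\theta)$, and let $\mathbf X^{f,\theta}$ be the sequence $X_t=\xi_t^fx(\theta)$. Write weights as $u=R(-\sin\phi,\cos\phi)$. Then $u^\top x(\theta)=R\sin(\theta-\phi)$, and the state of a neuron on $\mathbf X^{f,\theta}$ is $g_t^\pm(R\sin(\theta-\phi))$.

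The target is (2.1) with
$$
v(u)=\tfrac12\,\mathbb 1\{1\le R\le2\}\,\big(N^{-1}\cos k_1\phi+\sin k_2\phi\big)\,x(\phi). \tag{5.1}
$$
Since $\mu_t$ is concave in $t$, we have $\sum_t\mu_t\ge T\mu/2$. The weights $\omega_t=\mu_t/\sum_q\mu_q$ are therefore nondecreasing and at most $2/T$. Define
$$
B^f(\theta)=\operatorname{sgn}(\bar\xi^f)\sum_t\omega_tF_t^\star(\mathbf X^{f,\theta}).
$$
The sign of this quantity will determine the orientation of a line.

**Lemma 5.3.** *There is an absolute odd constant $N$ such that the following hold for all sufficiently large odd $J$, and all $\mu$ sufficiently large in terms of $J$.*

*(a) $F_t^\star(\mathbf X^{f,\theta})=J^{-1}(a_{t,1}^f\cos k_1\theta+a_{t,2}^f\sin k_2\theta)$, where the coefficients do not depend on $\theta$ and are bounded by $C$.*

*(b) For every $\theta$, $\ \max_fB^f(\theta)\ge1/(CJ)$ and $\min_fB^f(\theta)\le-1/(CJ)$.*

Fix this $N$. We will choose $J$ large in terms of $\rho,\delta$, and then $m_0,\mu_\star$ large in terms of $\rho,\delta,J$. No constant $C$ depends on $J$.

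Let $n$ be the largest multiple of $3k_2$ not exceeding $J^{-11}\mu$. For $j\in\mathbb Z$, set
$$
\theta_j=\pi j/n,\qquad f(j)\equiv j\ (\mathrm{mod}\ 3),\qquad \mathbf X^{(j)}=\mathbf X^{f(j),\theta_j},\qquad B_j=B^{f(j)}(\theta_j).
$$
The training set consists of $j=1,\dots,n$. Since $\mathbf X^{(j+n)}=-\mathbf X^{(j)}$, and both networks and targets are odd, any $n$ consecutive indices give the same risk.

Each $B^f$ is $Ck_2/J$-Lipschitz. So for large $\mu$, every three consecutive indices include $j,j'$ with
$$
B_j\ge\frac1{CJ},\qquad B_{j'}\le-\frac1{CJ}. \tag{5.2}
$$
Write $|F|_j^2=\frac1T\sum_tF_t(\mathbf X^{(j)})^2$. As $|B_j|\le2|F^\star|_j$, it follows that
$$
\mathcal R(\Phi(0))=\|F^\star\|_{\mathcal S}^2\ge J^{-2}/C. \tag{5.3}
$$

### 5.2. Networks with Confined Neurons

Let $\kappa=J^{-53}$ and $R_0=J^{-15}$. For large $m_0$ and $m_0\le m\le\kappa\mu^2$,
$$
r\le R_0/2,\qquad 1/n\le J^{-15}m^{-1/2}. \tag{5.4}
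$$
Let $(R_i,\phi_i)$ be the coordinates of $U_i(0)$. Put $Q_i=R_i+R_i^{-5/6}\ge1$ and $\sigma_i(\theta)=|\sin(\theta-\phi_i)|$. With probability at least $1-\delta$,
$$
\sup_\theta\frac1m\sum_iQ_i\big(\sigma_i(\theta)+m^{-1/2}\big)^{-5/6}\le C. \tag{5.5}
$$

To see this, divide $\mathbb R/\pi\mathbb Z$ into $\lceil\sqrt m\rceil$ equal arcs $I$. The angle $\phi_i$ is uniform and independent of $R_i$, and $\mathbb EQ_i^2<\infty$. Thus $\frac1m\sum_iQ_i\mathbb 1\{\phi_i\in I\}$ has mean $O(m^{-1/2})$ and variance $O(m^{-3/2})$. By Chebyshev's inequality and a union bound, all these sums are at most $Cm^{-1/2}$ with probability at least $1-\delta$. Summing over the arcs in order of their distance from $\theta$ gives (5.5).

Until the end of Section 5.3 we work on this event. Call neuron $i$ *exposed* if $W_{ii}=\alpha$ and $R_i\ge R_0$. Call $\Phi\in\Omega$ *confined* if, for every exposed neuron, the angle between $U_i$ and $U_i(0)$ is at most $3\pi/n$.

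**Proposition 5.4.** *If $\Phi$ is confined, then $|\langle F,F^\star\rangle_{\mathcal S}|\le CJ^{-7/2}$. If also $\mathcal R(\Phi)\le\mathcal R(\Phi(0))$, then $\max_j|F|_j\le CJ^{-35/32}$.*

The second bound is of smaller order than the scale $1/J$ in (5.2).

*Proof.* We first show that for all $f,t$ and $|\theta-\theta'|\le1$,
$$
|F_t(\mathbf X^{f,\theta})-F_t(\mathbf X^{f,\theta'})|\le C\big(|\theta-\theta'|^{5/6}+J^{-5/2}\big). \tag{5.6}
$$
We drop the indices $f,t$ from $g^\pm$.

**Step 1: Removing small displacements.** For $W_{ii}=\alpha$, write $U_i=\lambda_iU_i(0)+V_i$ as follows.

- If $i$ is exposed, take $V_i\perp U_i(0)$. By (5.4), $|\lambda_i-1|\le r/R_i\le1/2$ and $\|V_i\|\le CR_iJ^{-15}m^{-1/2}$.
- Otherwise take $\lambda_i=1$, so that $\|V_i\|\le r$.

Lemma 5.2(a) implies $|g^+(y')-g^+(y)|\le C\Delta(|y|+\Delta)^{-2/3}$ whenever $|y'-y|\le\Delta$. In the two cases, deleting $V_i$ therefore changes the state by at most
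$$
CJ^{-5}R_i^{1/3}m^{-1/2}(\sigma_i+m^{-1/2})^{-2/3}\quad\text{and}\quad CR_i^{-2/3}m^{-1/2}(\sigma_i+m^{-1/2})^{-2/3}.
$$
In the second case $R_i<R_0$, so $R_i^{-2/3}\le J^{-5/2}Q_i$. By (5.5), deleting all the $V_i$ changes the output by at most $CJ^{-5/2}$.

**Step 2: The remaining displacements.** After these deletions the output is $m^{-1/2}\sum_i\chi_i(\theta)$, where $\chi_i$ is the change in $c_ih_t$ from its initial value. We claim that for $|\theta-\theta'|\le\Delta$ and $\Delta\in[m^{-1/2},1]$,
$$
|\chi_i(\theta)-\chi_i(\theta')|\le CrQ_i\Big(\frac\Delta{\sigma_i(\theta)+\Delta}\Big)^{5/6}. \tag{5.7}
$$

Suppose $W_{ii}=\alpha$, and consider $\partial_\theta[c\,g^+(\lambda R_i\sin(\theta-\phi_i))]$ for $|c|\le2$ and $\lambda\in[1/2,3/2]$. By Lemma 5.2(a), its derivatives in $c$ and $\lambda$ are bounded by $CR_i^{1/3}\sigma_i^{-2/3}$. Hence $|\chi_i'|\le CrQ_i\sigma_i^{-2/3}$. Integrating bounds the left side of (5.7) by $CrQ_i\Delta(\sigma_i+\Delta)^{-2/3}$, which suffices.

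Suppose $W_{ii}=-\alpha$, and let $V=U_i-U_i(0)$. Then
$$
\chi_i(\theta)=(c_i-c_i(0))\,g^-\big(U_i(0)^\top x(\theta)\big)+c_iV^\top x(\theta)\int_0^1(g^-)'\big((U_i(0)+\lambda V)^\top x(\theta)\big)\,d\lambda.
$$
Lemma 5.2(b) gives $|(g^-)'|\le C$ and $|(g^-)'(y')-(g^-)'(y)|\le C\min\{1,|y'-y|/|y|\}$. At both $\theta$ and $\theta'$, the argument in the integral is within $(\rho+R_i)\Delta$ of $U_i(0)^\top x(\theta)$. The left side of (5.7) is thus at most
$$
Cr\Big((1+R_i)\Delta+\min\Big\{1,\frac{(1+\rho/R_i)\Delta}{\sigma_i+\Delta}\Big\}\Big).
$$
Now (5.7) follows from $\min\{1,a\}\le a^{5/6}$.

Summing (5.7) with (5.5), for $\Delta=\max\{|\theta-\theta'|,m^{-1/2}\}$, proves (5.6).

**Step 3: Correlation with the target.** For $k\in\{k_1,k_2\}$, the shift $j\mapsto j+n/k$ preserves $f(j)$ and reverses the signs of $\cos k\theta_j$ and $\sin k\theta_j$. By (5.6), it changes $F_t(\mathbf X^{(j)})$ by at most $CJ^{-5/2}$. Expand $\langle F,F^\star\rangle_{\mathcal S}$ using Lemma 5.3(a), and average each of the two sums with its shift. This gives $|\langle F,F^\star\rangle_{\mathcal S}|\le CJ^{-7/2}$.

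**Step 4: Individual samples.** If $\mathcal R(\Phi)\le\mathcal R(\Phi(0))$, then $\|F\|_{\mathcal S}^2\le2\langle F,F^\star\rangle_{\mathcal S}\le CJ^{-7/2}$. For $\Delta\le1$, at least $\Delta n/C$ samples share the pattern of sample $j$ and lie within angle $\Delta$ of it. One of them, say $l$, has $|F|_l\le C\Delta^{-1/2}J^{-7/4}$. By (5.6),
$$
|F|_j\le C\big(\Delta^{-1/2}J^{-7/4}+\Delta^{5/6}+J^{-5/2}\big).
$$
Take $\Delta=J^{-21/16}$. ∎

### 5.3. Proof of Theorem 5.1

**The risk does not increase.** On $\Omega$, we have $|F_t-F_t^\star|\le C\sqrt m$ and $\|\partial_\Phi F_t\|\le C\mu$. The Hessian of $F_t$ is block diagonal, with norm at most $C\mu^{5/2}/\sqrt m$ by (3.4). Thus $\mathcal R$ is $C\mu^{5/2}$-smooth on the convex set $\Omega$. For large $\mu$, a projected gradient step with $\eta\le\mu^{-3}$ cannot increase it.

**The wedges.** Let $i$ be exposed. Almost surely $\phi_i$ is none of the $\theta_j$. By (5.2), we can choose $j_+$ among the three grid angles just above $\phi_i$, and $j_-$ among the three just below, so that
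$$
c_i(0)B_{j_+}\ge\frac1{CJ},\qquad c_i(0)B_{j_-}\le-\frac1{CJ}.
$$
The convex wedge
$$
\mathcal W_i=\{u:\ u^\top x(\theta_{j_+})>0>u^\top x(\theta_{j_-})\}
$$
consists of the nonzero weights with $\theta_{j_-}<\phi<\theta_{j_+}$. In particular, it contains $U_i(0)$.

We prove by induction that $U_i(s)\in\mathcal W_i$ for all exposed $i$ and all $s$. Assume this at step $s$, so that $\Phi(s)$ is confined. Proposition 5.4 gives $|F|_l\le CJ^{-35/32}$, and hence $|F^\star-F|_l\le C/J$, for every $l$.

For an exposed neuron,
$$
-\partial_{U_i}\mathcal R=\frac{2c_i}{n\sqrt m}\sum_l\Gamma_l\,x(\theta_l),\qquad \Gamma_l=\frac1T\sum_t(F_t^\star-F_t)(\mathbf X^{(l)})\,(g_t^+)'\big(U_i^\top x(\theta_l)\big).
$$
Here $l$ runs over any $n$ consecutive indices, and $g_t^+$ refers to the pattern $f(l)$. By (3.4) and Lemma 5.2(a),
$$
|\Gamma_l|\le CJ^{-1}\min\big\{\mu,\ |U_i^\top x(\theta_l)|^{-2/3}\big\}. \tag{5.8}
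$$
In particular, the unprojected step of $U_i$ has length at most $\mu^{-2}$.

**The boundary repels.** Let $j=j_+$ and $y=U_i^\top x(\theta_j)>0$. If $y>\mu^{-2}$, the unprojected step leaves $y$ positive. Suppose that $y\le\mu^{-2}$. Block sums of $\xi_q-\bar\xi$ are at most $20P$ in absolute value, so (3.4) and (3.2) give
$$
(g_t^+)'(y)=\sum_{q\le t}\alpha^{t-q}\xi_q+O(\sqrt\mu)=\bar\xi\mu_t+O(P+\sqrt\mu).
$$
Consequently,
$$
c_i(0)\Gamma_j=|\bar\xi|\Big(\frac1T\sum_t\mu_t\Big)\big(c_i(0)B_j+O(J^{-35/32})\big)+O\Big(\frac{P+\sqrt\mu}J\Big)\ge\frac\mu{CJ}, \tag{5.9}
$$
provided that $J$, and then $\mu$, are large.

Since $\|U_i\|\ge R_0/2$, the angle between $U_i$ and the line $x(\theta_j)^\perp$ is at most $CJ^{15}\mu^{-2}\le\pi/(2n)$. Thus $|U_i^\top x(\theta_l)|\ge R_0|l-j|/(Cn)$ for $0<|l-j|\le n/2$. By (5.8), the other samples contribute
$$
\sum_{l\ne j}|\Gamma_l|\le CJ^{-1}R_0^{-2/3}n\le C\mu/J^2.
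$$
For large $J$ this is less than (5.9). Since $c_i$ has the sign of $c_i(0)$, the step increases $y$.

At $j_-$ the same argument applies with the signs reversed. Hence the unprojected point lies in $\mathcal W_i$. Projection onto a ball centered at $U_i(0)$ moves it along the segment toward $U_i(0)$, so it stays in $\mathcal W_i$. This completes the induction.

All iterates are therefore confined, and Proposition 5.4 yields
$$
\mathcal R(\Phi(s))\ge\|F^\star\|_{\mathcal S}^2-2\langle F,F^\star\rangle_{\mathcal S}\ge\mathcal R(\Phi(0))-CJ^{-7/2}.
$$
By (5.3), the theorem follows for large $J$, with $\epsilon_0=J^{-2}/C$. ∎

### 5.4. Convergence with Truncated Backpropagation

Truncated backpropagation through time [16] keeps the forward pass and differentiates through only the last $K$ steps. It is the update (4.1) with
$$
\psi_i=\sum_{\max\{t-K,0\}<q\le t}\frac{\partial h_t}{\partial z_q}X_q.
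$$

**Theorem 5.5.** *On the training set of Theorem 5.1, let $m$ be any even width and $K=\lceil m^{1/3}\rceil$. With probability at least $1-\delta$, for all $0<\eta\le m^{-2/3}/C$ and $\tau\ge1$, truncated backpropagation satisfies*
$$
\frac1\tau\sum_{s<\tau}\mathcal R(\Phi(s))\le\frac1{\eta\tau}+Cm^{-1/3}.
$$

Thus the set $\Omega$ in which exact gradient descent is trapped contains networks of risk $O(m^{-1/3})$.

*Proof.* On a sample with direction $x$, write $\psi_i(u)=\psi^\pm(u^\top x)x$. We have $|\psi^+|\le K\le Cr^{-2/3}$. Since $P$ is even, block sums of $(-1)^q\xi_q$ are at most 2 in absolute value, and (3.2) gives $|\psi^-|\le2$. Therefore $\|\mathcal A_\Phi\|^2\le Cm^{2/3}$.

The truncation error $|\psi^\pm-(g_t^\pm)'|$ is zero for $t\le K$, and equals $E_{t-K,t}|(g_{t-K}^\pm)'|$ otherwise. By Lemma 5.2,
$$
|\psi^+-(g_t^+)'|(y)\le C|y|^{-2/3}e^{-K\hat y^{2/3}/C},\qquad |\psi^--(g_t^-)'|(y)\le Ce^{-K\hat y^2/C}. \tag{5.10}
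$$
For $y=U_i(0)^\top x\sim\mathcal N(0,1)$, both bounds have expectation at most $CK^{-1/2}\le Cm^{-1/6}$.

In Lemma 4.2 we may take
$$
Z_i=\begin{cases}C\big(r(|y|+r)^{-5/3}+r\big),&W_{ii}=\alpha,\\[2pt] C\big(r(|y|+r)^{-1}+e^{-K\hat y^2/C}+r\big),&W_{ii}=-\alpha.\end{cases}
$$
For $|y|\le2r$, the bounds on $g_t^\pm$ and $\psi^\pm$ give $|e_i|\le Cr^{1/3}$ and $|e_i|\le Cr$, respectively, as required. For $|y|>2r$ and $|y'-y|\le r$, each of
$$
|\psi^\pm(y')-(g_t^\pm)'(y')|,\qquad |(g_t^\pm)'(y')-(g_t^\pm)'(y)|,\qquad r|(g_t^\pm)'(y)|
$$
has a bound of the form $Z_i$. This follows from Lemma 5.2, from (5.10), and from $e^{-K\hat y^{2/3}/C}\le CK^{-3/2}/\hat y\le Cr/\hat y$. These three quantities control $|e_i|/r$.

Now $\mathbb EZ_i\le Cm^{-1/6}$. All summands in $\Xi$ are bounded by $Cm^{1/3}$, so their averages have standard deviation at most $Cm^{-1/6}$. Hence $\mathbb E\Xi\le Cm^{-1/6}$. Markov's inequality and Lemma 4.2 finish the proof. ∎

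## 6. Conclusion and Future Work

For tanh networks with fixed recurrent weights up to the cutoff, the dependence of the width on memory in [3] can be improved to $\mu^2$ and no further. In our example, the extra neurons are not needed for representation. They only shorten the distance each neuron must travel, until it falls below the spacing of the barriers created by individual samples.

We do not know whether large or stochastic steps can cross these barriers on every training set, or whether truncation always gives a width independent of $\mu$. The sharp exponent with trained recurrent weights also remains open.

## Appendix A. Proofs for the Response to Periodic Inputs

### A.1. Proof of Lemma 5.2

By (3.1), for either sign,
$$
|g_t'|\le\sum_qD_{q,t},\qquad |g_t''|\le2\Big(\sum_qD_{q,t}\Big)\max_q|g_q|\,\big(1+\max_q|g_q'|\big)^2. \tag{A.1}
$$
If $|y|\ge16$, then $|z_q|\ge|y|/16$, so $1-h_q^2\le4e^{-|y|/8}<0.6$. Thus $\sum_qD_{q,t}\le Ce^{-|y|/8}$, and all claims follow. Assume from now on that $|y|<16$.

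(a) Since $\operatorname{artanh}a\ge a+a^3/3$ on $[0,1)$, we have $|h_q|+|h_q|^3/3\le|h_{q-1}|+|y|$. By induction, $|g_q^+|\le(3|y|)^{1/3}$.

Every block of length $L$ contains a sub-block $B$ with $|S_B|\ge L/160$. If $L<20P$, take a constant stretch of length at least $\min\{L/2,P\}$. Otherwise take whole periods covering at least half the block.

Let $L=\lceil C_1|y|^{-2/3}\rceil$ for a large absolute constant $C_1$. If a block of length $L$ were quiet at $y$, its sub-block $B$ would be quiet at both $y$ and $0$. Lemma 3.1 would then give $|y|\le2^8(L/160)^{-3/2}<|y|$, which is impossible. Hence $E_{t-K,t}\le2^{-\lfloor K/L\rfloor}$ and $\sum_qD_{q,t}\le C|y|^{-2/3}$. Now apply (A.1).

(b) Because $\xi_{2j-1}=\xi_{2j}$, block sums of $(-1)^q\xi_q$ are at most 2 in absolute value. By (3.2), $|(g_t^-)'|\le2$ everywhere, so $|g_t^-|\le2|y|$.

Also $|y|/8\le|z_q|+|z_{q-1}|$ for $q\ge2$. Among any two consecutive times, one therefore has $h^2\ge y^2/C$. This gives the bound on $E_{t-K,t}$ and $\sum_qD_{q,t}\le Cy^{-2}$. The second-derivative bound follows from (A.1). ∎

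### A.2. Proof of Lemma 5.3

**Step 1: Cube-root response.** Let $|y|\le1/24$ and $1\le L\le t$. If the inputs equal some $\zeta\in[-1,1]$ at all times $t-L<q\le t$, then
$$
|g_t^+(y)-(3\zeta y)^{1/3}|\le C\big(L^{-1/2}+|y|^{5/9}+\mu^{-1/3}\big). \tag{A.2}
$$

To prove this, let $\bar h$ solve $\operatorname{artanh}\bar h-\alpha\bar h=\zeta y$. Then $|\bar h|\le(3|y|)^{1/3}\le1/2$ and
$$
|\bar h^3-3\zeta y|\le C|y|^{5/3}+3(1-\alpha).
$$
Since $1-\alpha\le1/\mu$, the Hölder continuity of the cube root accounts for the last two terms in (A.2). During the last $L$ steps, $\Delta_q=|h_q-\bar h|/2$ satisfies $\Delta_q\le\tanh\Delta_{q-1}$. Thus $\Delta_q^{-2}\ge\Delta_{q-1}^{-2}+1/C$, and $\Delta_t\le CL^{-1/2}$.

For any pattern, (A.2) also holds with $\zeta=\bar\xi$ and an additional error $20P|y|$. Indeed, interpolate linearly between the inputs $\xi_q$ and the constant input $\bar\xi$. Along this path the derivative of the state is $y\sum_qD_{q,t}(\xi_q-\bar\xi)$, which (3.2) bounds by $20P|y|$.

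**Step 2: One frequency.** Let $k$ be odd, and set
$$
I_t^\pm(R)=\int_{-\pi/2}^{\pi/2}(g_t^\pm)'(R\sin\beta)\cos\beta\cos k\beta\,d\beta.
$$
The functions $(g_t^\pm)'$ are even. Substituting $\beta=\theta-\phi$ shows that the mapping $\mathbb 1\{1\le R\le2\}\cos(k\phi-\varphi)\,x(\phi)$ produces the target $C_\star k^{-1/3}a_t(k)\cos(k\theta-\varphi)$, where
$$
a_t(k)=\frac{k^{1/3}}{2\pi C_\star}\,\mathbb E\big[\mathbb 1\{1\le R\le2\}(I_t^++I_t^-)\big].
$$
We choose the normalization
$$
C_\star=\frac1{2\pi}\,\mathbb E\big[\mathbb 1\{1\le R\le2\}(3R)^{-2/3}\big]\int_{-\infty}^\infty|\beta|^{-2/3}\cos\beta\,d\beta.
$$
The improper integral equals $\sqrt3\,\Gamma(1/3)$, so $C_\star>0$.

Let $R\in[1,2]$ and $1\le A\le k$. Integrating by parts on $|\beta|\ge1/k$ and using Lemma 5.2(b) gives $|I_t^-|\le Ck^{-1}\log(2k)$. In the same way, by Lemma 5.2(a), the region $|\beta|\ge A/k$ contributes at most $CA^{-2/3}k^{-1/3}$ to $I_t^+$. Taking $A=1$ and bounding the inner region directly gives $|a_t(k)|\le C$. For the mapping (5.1), therefore,
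$$
F_t^\star(\mathbf X^{f,\theta})=\frac{C_\star}{2NJ}\big(a_t^f(k_1)\cos k_1\theta+a_t^f(k_2)\sin k_2\theta\big),
$$
which proves (a).

On $|\beta|\le A/k$, write $g'(R\sin\beta)\cos\beta=R^{-1}\partial_\beta\,g(R\sin\beta)$ and move the derivative onto $\cos k\beta$. This shows that replacing $g_t^+(y)$ by $(3\zeta y)^{1/3}$ changes the inner integral by at most $CA$ times their uniform distance on $|y|\le2A/k$. After the replacement, $k^{1/3}$ times the inner integral tends to
$$
\zeta^{1/3}(3R)^{-2/3}\int_{-A}^A|\beta|^{-2/3}\cos\beta\,d\beta
$$
as $k\to\infty$. Extending this integral to the whole line costs $O(A^{-2/3})$. Hence, for $|\zeta|\le1$,
$$
|a_t(k)-\zeta^{1/3}|\le C\Big(A^{-2/3}+Ak^{1/3}\sup_{|y|\le2A/k}|g_t^+(y)-(3\zeta y)^{1/3}|\Big)+o(1). \tag{A.3}
$$
Here $o(1)\to0$ as $k\to\infty$ with $A$ fixed, uniformly in all other parameters.

**Step 3: Averaging over time.** Take $A=N^{1/8}$ and $L=\lceil\sqrt N\,k^{2/3}\rceil$. Let $J$ be large in terms of $N$, and $\mu$ large in terms of $N$ and $J$. Recall that $T\ge\mu$. There are two cases.

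*Slow patterns: $P\ge2Nk^{2/3}$.* This case covers $k_1$ with all three patterns, and $k_2$ with the third. At all but $L(T/P+1)$ times, the last $L$ inputs are constant. At those times, (A.2) and (A.3) give $|a_t(k)-\xi_t^{1/3}|\le CN^{-1/12}$. The exceptional times have total weight $\sum\omega_t\le CN^{-1/2}$. Summation by parts shows that $\sum_t\omega_t\xi_t^{1/3}$ is within $CP/T$ of the mean of $\xi^{1/3}$ over a period. Thus
$$
\sum_t\omega_ta_t(k)=\frac{1-M/2}{1+M}+O(N^{-1/12}).
$$

*Fast patterns: $P=2k^{2/3}/N$.* This case covers $k_2$ with the first two patterns. For $t\ge L$, use (A.2) with $\zeta=\bar\xi$. The additional error $20P|y|$ contributes at most $CA^2/N$ to (A.3). The earlier times have total weight at most $2L/T$. Thus
$$
\sum_t\omega_ta_t(k)=\bar\xi^{1/3}+O(N^{-1/12}).
$$

**Step 4: Both signs occur.** We have shown that
$$
B^f(\theta)=\frac{C_\star}{2NJ}\big\langle b^f,(\cos k_1\theta,\sin k_2\theta)\big\rangle,
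$$
where $b^1,b^2,b^3$ are within $CN^{-1/12}$ of
$$
(0,\ 4^{-1/3}),\qquad(7/20,\ 80^{-1/3}),\qquad(-1/8,\ -1/8),
$$
respectively. The first two points lie in the closed positive quadrant, on opposite sides of the diagonal. The third lies on the negative diagonal. So the origin is interior to their triangle.

Fix an odd $N$ so large that the triangle $b^1b^2b^3$ contains a fixed disk about the origin. Since $k_2/k_1=N^3$ is odd, $\cos k_1\theta=0$ implies $|\sin k_2\theta|=1$. The vector $(\cos k_1\theta,\sin k_2\theta)$ therefore has norm at least a positive constant depending only on $N$. Its largest inner product with the $b^f$ is at least $1/C$, and its smallest is at most $-1/C$. This proves (b). ∎
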